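# Federated Expectation-Maximization Beyond Linear Models: Oracle Rates for General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneity in federated learning is often modeled by assigning each of $m$ clients to one of $K$ hidden regression models. Convergence rates for the Expectation-Maximization (EM) algorithm are known when the regressions are linear and the covariates Gaussian. We extend this theory to every sub-Gaussian or bounded class of regression functions, with no convexity, smoothness or finite dimension required. Started within any fixed fraction below one half of the minimum separation, and reusing the same data throughout, EM reaches the rate that the standard entropy analysis gives for least squares with known labels. Each client needs only $n\gtrsim(1+\mathrm{SNR}^{-2})\log K$ observations, where SNR is the signal-to-noise ratio. This number does not grow with $m$ or with the complexity of the class. We also show that, in this generality, no estimator can improve its order. The results cover sparse, low-rank, Hölder and neural network models.

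**Keywords:** Federated Learning, Expectation-Maximization, Mixture Models, Nonparametric Regression, Generic Chaining

## 1 Introduction

Federated learning (FL) fits models to data held by many clients [MMR+17]. These clients seldom follow one distribution. A simple description of their differences places them in $K$ hidden groups, each with its own regression function. The EM algorithm [DLR77] is then a natural method: each client evaluates the $K$ current models on its own data, and the models are refitted by weighted least squares.

Li [Li24] analyzed this method for linear regressions with standard Gaussian covariates in $\mathbb R^d$; see also Tao, Chandak and Kulkarni [TCK24]. The main theorem of [Li24] assumes $\mathrm{SNR}\gtrsim\sqrt K$ and an initial error below a quarter of the minimum separation. Its error bound grows with $d$ and with the maximum separation $\Delta_{\max}$.

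That analysis depends on the closed form of the linear M-step. It gives nothing when $d$ exceeds the sample size or the model is nonlinear, although these are the cases in which a client gains most from collaboration. This leads to our question: ***Can federated EM learn a general function class at the rate available with known labels, while each client holds only a few observations?***

### 1.1 Main Results

The answer is yes. Let $r$ be the critical radius of the class at $N=mn/K$ observations (Definition 1). It is the usual error bound for least squares on one correctly labeled group. We prove that the error of EM after $t$ iterations is at most $Cr$ plus a geometrically decreasing term. Our contributions are the following.

- **General classes.** Theorem 2 assumes one tail condition, which all sub-Gaussian classes and all bounded classes satisfy. It needs no sample splitting, and it allows approximation error and inexact M-steps.
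- **Optimal local sample size.** The condition $n\gtrsim(1+\mathrm{SNR}^{-2})\log K$ is sufficient. Theorem 3 shows that its order cannot be improved in general, at any SNR, by any estimator.
- **Few iterations.** At any fixed SNR, $O(1+n^{-1}\log m)$ iterations suffice, whatever the complexity of the class.
- **The linear case.** Specializing Theorem 2 strengthens the main theorem of [Li24] in all three of its regimes.

Section 2 reviews earlier work, and Section 3 defines the model and the algorithm. The results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

## 2 Related Work

### 2.1 Data Heterogeneity

Clustered FL trains one model for each group of clients. Ghosh et al. [GCYR20] analyze an alternating algorithm for linear models and for smooth, strongly convex losses. Su, Xu and Yang [SXY22] give a globally convergent two-phase method for linear regressions. Tian, Weng and Feng [TWF23] study federated gradient EM for parametric mixtures. Vogt and Linton [VL17] recover groups of nonparametric curves as the number of observations per unit grows. In our setting $n$ may stay fixed, so a positive fraction of the clients may never be classified correctly.

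### 2.2 Mixture Models and EM Algorithm

Balakrishnan, Wainwright and Yu [BWY17] introduced the population-to-sample analysis of EM. Kwon and Caramanis [KC20] treat $K$ linear regressions with $n=1$, using sample splitting and an SNR of order $K$ up to logarithms. Reisizadeh, Gatmiry and Ozdaglar [RGO23] treat two symmetric linear components with $n\gtrsim d+\log m$. The closest works to ours are [Li24, TCK24].

In high dimensions, Yi and Caramanis [YC15] analyze regularized EM with sample splitting. Wang, Zhang and Mai [WZM23] avoid splitting for two sparse regressions, at the cost of a logarithmic factor. Huang, Li and Wang [HLW13] give asymptotic theory for kernel estimators of nonparametric regression mixtures. Ghosh [Gho26] analyzes gradient EM for general parametric mixtures without a generative model. That result assumes smoothness, strong convexity and fresh samples, and it has an error floor. For unrestricted mixtures, identifiability can require $2K-1$ observations per client [VS19]. We know of no earlier guarantee for EM iterates in terms of the local complexity of a general function class.

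We borrow several ideas. Separating typical from atypical observations so that $\Delta_{\max}$ cancels comes from [KC20]. The localized analysis of least squares follows [vdG00, LM13], and the chaining is Talagrand's [Tal14]. We also use Fisher's identity, which writes the observed score as a conditional expectation of the complete-data score. Our lower bound adapts the parity constructions known for mixtures of product distributions (see [CM19]).

## 3 Problem Setup and EM Algorithm

### 3.1 Notation

- $m$, $n$ and $K\ge2$ are the numbers of clients, observations per client and components. We put $N=mn/K$.
- $P$ is the covariate distribution on a measurable space, and $\|g\|$ is the $L^2(P)$ norm.
- $\|g\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{g^2/t^2}\le2\}$. Note that $\|g\|\le\|g\|_{\psi_2}$.
- $\langle g,h\rangle_j=\sum_{i=1}^ng(x_i^j)h(x_i^j)$ and $\|g\|_j^2=\langle g,g\rangle_j$. The same notation applies to vectors in $\mathbb R^n$.
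- $f^*=(f_1^*,\dots,f_K^*)$ are the true functions, and $\Delta=\min_{k\ne l}\|f_k^*-f_l^*\|>0$.
- With noise variance $\sigma^2$, we put $\mathrm{SNR}=\Delta/\sigma$, $b=\min(\sigma,\Delta)$ and $s=n\min(1,\mathrm{SNR}^2)$.

The errors of a tuple $f=(f_1,\dots,f_K)$ are
$$\mathrm{err}_\infty(f)=\max_k\|f_k-f_k^*\|,\qquad \mathrm{err}_2(f)=\Big(\frac1K\sum_k\|f_k-f_k^*\|^2\Big)^{1/2}.$$

### 3.2 The Federated Mixture Model

**Assumption 1 (DGP).** *Client $j$ observes $(x_i^j,y_i^j)_{i=1}^n$, where*
$$y_i^j=f^*_{z_j}(x_i^j)+\varepsilon_i^j.$$
*The variables $z_j\sim\mathrm{Unif}[K]$, $x_i^j\sim P$ and $\varepsilon_i^j\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$ is known.*

We fit the model over a class $\mathcal F\subset L^2(P)$, which need not contain the $f_k^*$. For measurability, we assume that $\mathcal F$ has a countable subset from which every member can be reached by a sequence converging both pointwise and in $L^2(P)$.

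**Assumption 2 (Tails).** *There is $L\ge2$ such that every difference $g=f-f_k^*$ with $f\in\mathcal F\cup\{f_1^*,\dots,f_K^*\}$ satisfies*
$$\mathbb E\Big[g^2\exp\Big(\frac{g^2}{L^2\max(\|g\|,b)^2}\Big)\Big]\le2\|g\|^2 .$$

We call the class *sub-Gaussian* if these differences also satisfy $\|g\|_{\psi_2}\le L\|g\|$. There are two main examples.

- If $\|g\|_{\psi_2}\le L_0\|g\|$ for all such $g$, both properties hold with $L$ an absolute multiple of $L_0^2$. Indeed, for $R\ge2L_0\|g\|$ we have $\mathbb E[g^2(e^{g^2/R^2}-1)]\le R^{-2}\mathbb E[g^4e^{g^2/R^2}]\lesssim L_0^4\|g\|^4/R^2$. This includes the model of [Li24].
- If all the functions are bounded by $B$, Assumption 2 holds for every $P$ with $L=\max(2,3B/b)$.

### 3.3 EM Algorithm

**Proposition 1 (EM updates).** *Given $f\in\mathcal F^K$, one iteration of empirical EM is*
$$\text{E-step:}\quad w_k^j(f)=\frac{\exp(-\|y^j-f_k\|_j^2/2\sigma^2)}{\sum_l\exp(-\|y^j-f_l\|_j^2/2\sigma^2)},$$
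$$\text{M-step:}\quad f_k^+\in\arg\min_{h\in\mathcal F}\sum_{j=1}^mw_k^j(f)\,\|y^j-h\|_j^2 .$$
*Population EM replaces the last sum by its expectation. Moreover, $w_k^j(f^*)=\mathbb P(z_j=k\mid\text{all observed data})$.*

## 4 Main Results

**Assumption 3 (Initialization).** *The tuple $f^0\in\mathcal F^K$ is deterministic, or independent of the data, and $\mathrm{err}_\infty(f^0)\le\alpha\Delta$ for a constant $\alpha\in(0,1/2)$.*

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(L,\alpha)$ and may change between occurrences. We begin with population EM, for which the size of the class plays no role.

**Theorem 1 (Population contraction).** *Suppose Assumptions 1–3 hold, $f^*\in\mathcal F^K$ and $s\ge C\log K$. Every population EM update $f^+$ of $f^0$ satisfies*
$$\mathrm{err}_\infty(f^+)\le e^{-cs}\,\mathrm{err}_\infty(f^0).$$

For empirical EM we need a measure of local complexity. Define
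$$\mathcal G=\{t(f-f_k^*):f\in\mathcal F,\ k\in[K],\ t\in[0,1]\},\qquad\mathcal G_r=\{g\in\mathcal G:\|g\|\le r\},$$
$$\Gamma(r)=\inf_{(\mathcal T_i)}\ \sup_{g\in\mathcal G_r}\ \sum_{i\ge0}2^{i/2}\min\Big\{r,\ \min_{h\in\mathcal T_i}\|g-h\|_{\psi_2}\Big\}.$$
The infimum is over sequences of finite sets of functions with $|\mathcal T_i|\le2^{2^i}$. This is a truncated form of Talagrand's $\gamma_2$ functional. Dudley's bound [Tal14] controls it by covering numbers:
$$\Gamma(r)\le C\int_0^r\sqrt{\log\mathcal N(\mathcal G_r,\|\cdot\|_{\psi_2},v)}\,dv.\tag{1}$$

**Definition 1.** *For $\delta\in(0,1/2)$, a radius $r$ is admissible if each $f_k^*$ is within distance $r$ of a member of $\mathcal F$, and*
$$\sigma\,\Gamma(r)\le\sqrt N\,r^2,\qquad\sigma^2\log(K/\delta)\le Nr^2 .$$

The first inequality is the usual critical inequality for least squares with $N$ labeled observations [vdG00, LM13], with entropy measured in the $\psi_2$ norm.

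**Theorem 2 (Empirical convergence).** *Suppose Assumptions 1–3 hold, $r$ is admissible, and*
$$s\ge C\log K,\qquad m\ge CK\log(K/\delta),\qquad r\le cb .$$
*Let $f^1,f^2,\dots$ be empirical EM iterates, all computed from the same data. Each M-step objective need only be minimized up to an additive error $Nr^2$. With probability at least $1-\delta$, the following hold.*

*(i) The first iterate satisfies*
$$\mathrm{err}_\infty(f^1)\le Cr+\Big(e^{-cs}+C\sqrt{\log(K/\delta)/N}\Big)\,\mathrm{err}_\infty(f^0).$$

*(ii) If also $r\le c\Delta/\sqrt K$, then for all $t\ge1$,*
$$\mathrm{err}_2(f^t)\le Cr+\rho^t\,\mathrm{err}_\infty(f^0),\qquad\text{where }\rho=e^{-cs}+Cr/\sigma\le1/2 .$$

*(iii) If the class is sub-Gaussian and $r\le cb/\sqrt K$, then for all $t\ge1$,*
$$\mathrm{err}_\infty(f^{t+1})\le Cr+C\rho^t\,\mathrm{err}_\infty(f^0).$$

To compare with [Li24], consider linear functions of Gaussian covariates. The detailed form of the main theorem there (its Theorem 3) assumes $\alpha<1/4$, $\mathrm{SNR}\gtrsim\sqrt K$ and $n\gtrsim\log K+\log(\sigma+\Delta_{\max})$. It bounds one step from a fixed estimate. Up to a logarithm, its statistical error is
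$$\sqrt{K^ad/(mn)}\,(\sigma+\lambda\Delta_{\max}),\qquad(a,\lambda)=(1,e^{-n}),\ \ (3/2,n^{-1/2})\ \text{ or }\ (4,1),$$
depending on the size of $m$. Part (i) gives $C\sigma\sqrt{K(d+\log(K/\delta))/(mn)}$ in all three regimes, under weaker assumptions. Parts (ii) and (iii) control the whole trajectory on one data set. When $\mathrm{SNR}\gtrsim\sqrt K$, the extra condition in (ii) already follows from $r\le c\sigma$.

The proof uses no formula for the M-step. It compares the M-step objective with an oracle objective, one client at a time, and bounds the difference by a penalty that does not involve $\Delta_{\max}$. The penalty has small expectation even for functions concentrated on a tiny set. The reason is that, whatever the value of one covariate, the other $n-1$ observations usually reveal the client's label.

**Corollary 1 (Iterations).** *Under the conditions of Theorem 2(ii), with probability at least $1-\delta$, we have $\mathrm{err}_2(f^t)\le Cr$ for all*
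$$t\ge C\Big(1+\log\max(1,\mathrm{SNR})+\frac{\log m}{s}\Big).$$

**Corollary 2 (Examples).** *Each class below has an admissible radius for which $r^2$ is at most a constant times the sum of the table entry and $\sigma^2\log(K/\delta)/N$.*

| Class $\mathcal F$ | Squared rate, $N=mn/K$ |
|---|---|
| Linear functions on $\mathbb R^d$ | $\sigma^2d/N$ |
| $q$-sparse linear functions | $\sigma^2q\log(ed/q)/N$ |
| Linear functions given by $d_1\times d_2$ matrices of rank at most $q$ | $\sigma^2q(d_1+d_2)/N$ |
| Linear functions in the $\ell_1$ ball of radius $B$ | $\sigma B\sqrt{\log(2d)/N}$ |
| A Hölder ball of smoothness $\beta>d/2$ on $[0,1]^d$ | $N^{-2\beta/(2\beta+d)}$ |
| A class with sup-norm entropy at most $q\log(A/v)$ for $v\le1$, where $A\ge e$ | $q\log(AN)/N+\max_k\mathrm{dist}(f_k^*,\mathcal F)^2$ |
| A minimal $N^{-1/(2+\gamma)}$-net of a class with $L^2$ entropy $O(v^{-\gamma})$, together with the initial functions | $N^{-2/(2+\gamma)}$ |

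*In the first four rows, the covariates are isotropic and sub-Gaussian. In the last three, all functions are bounded by $B$ and $P$ is arbitrary. The constants there may depend on $B$, $\sigma$ and the fixed smoothness and entropy constants, but not on $q$ or $A$. Except in the sixth row, the $f_k^*$ belong to the class (in the last row, to the class being covered).*

The sixth row includes neural networks with $q$ bounded weights, Lipschitz activations, bounded inputs and clipped outputs. For the usual designs, the linear, sparse, Hölder and net rates are the minimax rates of a single regression with $N$ labeled observations [RWY11, Sto82, YB99].

Finally, the condition $s\gtrsim\log K$ is not a weakness of EM.

**Theorem 3 (Necessity).** *Fix $\alpha\in(0,1/2)$ and $A\ge1$. There are constants $L=L(\alpha)$ and $c=c(A)>0$ with the following property. Let $K=2^{10q}$ for an integer $q\ge\alpha^{-2}$. There are a distribution $P$, a class of $2K$ functions, and two choices of $f^*\in\mathcal F^K$ with the same $\Delta$, such that for every $\sigma>0$:*

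*(a) For both choices the class is sub-Gaussian, and Assumptions 2 and 3 hold with the same $f^0$.*

*(b) If $s\le c\log K$ and $m\le K^A$, then every estimator has $\mathrm{err}_2\ge\alpha\Delta/13$ with probability at least $1/3$ under one of the two choices.*

For this class, $\mathcal G_r$ is a union of at most $2K^2$ segments of $\psi_2$ length at most $Lr$. By (1), $r=C\sigma\sqrt{\log K/N}$ is admissible for $\delta=1/4$. Take $m=K^3$, $1\le s\le c\log K$ and $K$ large. Every other hypothesis of Theorem 2 then holds and $r=o(\Delta)$, but no estimator attains error $O(r)$.

## 5 Conclusions and Discussions

The guarantees of federated EM do not depend on linearity. With order $(1+\mathrm{SNR}^{-2})\log K$ observations per client, a weighted least squares routine for a class is enough to learn a mixture over that class at the oracle rate.

The result is local, and it keeps the equal weights and known Gaussian noise of [Li24]. It counts M-steps, which can be expensive for nonconvex classes. For bounded classes its constants depend on $B/b$. We do not know whether the factor $\sqrt K$ in the conditions of parts (ii) and (iii) is necessary. At fixed SNR, Corollary 1 gives a constant number of iterations when $\log m=O(n)$. We make no such claim for all $m$, as conjectured in [Li24].

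## References

[BWY17] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 45(1), 2017.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

[DLR77] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 39(1), 1977.

[GCYR20] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

[Gho26] A. Ghosh. Expectation Maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.

[HLW13] M. Huang, R. Li, and S. Wang. Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.*, 108(503), 2013.

[KC20] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

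[Li24] C. J. Li. Enhancing federated learning efficiency: Accelerating Expectation-Maximization for non-IID data. Manuscript, 2024.

[LM13] G. Lecué and S. Mendelson. Learning subgaussian classes: Upper and minimax bounds. arXiv:1305.4825, 2013.

[MMR+17] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[RGO23] A. Reisizadeh, K. Gatmiry, and A. Ozdaglar. EM for mixture of linear regression with clustered data. arXiv:2308.11518, 2023.

[RWY11] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57(10), 2011.

[Sto82] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10(4), 1982.

[SXY22] L. Su, J. Xu, and P. Yang. Global convergence of federated learning for mixed regression. *NeurIPS*, 2022.

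[Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[TCK24] Z. Tao, R. Chandak, and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, 2024.

[TWF23] Y. Tian, H. Weng, and Y. Feng. Towards the theory of unsupervised federated learning: Non-asymptotic analysis of federated EM algorithms. arXiv:2310.15330, 2023.

[vdG00] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VL17] M. Vogt and O. Linton. Classification of non-parametric regression functions in longitudinal data models. *J. R. Stat. Soc. B*, 79(1), 2017.

[VS19] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 47(5), 2019.

[WZM23] N. Wang, X. Zhang, and Q. Mai. Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405, 2023.

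[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5), 1999.

[YC15] X. Yi and C. Caramanis. Regularized EM algorithms: A unified framework and statistical guarantees. *NeurIPS*, 2015.

## A Proof of Proposition 1

The clients are independent, the labels are uniform, and the covariate law does not depend on the label. By Bayes' rule, $w_k^j(f)$ is therefore the posterior probability of $z_j=k$ under the parameter $f$. Up to terms free of $h$, the expected complete log-likelihood of $h\in\mathcal F^K$ is
$$-\frac1{2\sigma^2}\sum_k\sum_jw_k^j(f)\|y^j-h_k\|_j^2 .$$
This separates over $k$, and so does its expectation. ∎

## B Proof of Theorem 1

In Appendices B, C and F we rescale so that $\sigma=1$. Then $b=\min(1,\Delta)$ and $s=nb^2$. We condition on $f^0$. Since $s\ge C\log K$, constants and fixed powers of $K$ can be absorbed into $e^{-cs}$ by reducing $c$, and we do so without comment. In particular, we assume $s\ge10^4\max(1,\log K)$.

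Say that $g$ has *type* $(u,R)$ if $R\ge2u$ and $\mathbb E[g^2e^{g^2/R^2}]\le2u^2$. We use three facts.

- **(T1)** Type $(u,R)$ implies $\mathbb Ee^{\lambda g^2/R^2}\le1+2\lambda u^2/R^2$ for $\lambda\in[0,1]$, and hence $\|g\|_{\psi_2}\le R$. This follows from $e^v\le1+ve^v$.
- **(T2)** Every $g\in\mathcal G_u$ has type $(u,L\max(u,b))$. So does $t(f_l^*-f_k^*)$, for $t\in[0,1]$, if its norm is at most $u$. This follows from Assumption 2 and $t/\max(tv,b)\le1/\max(v,b)$.
- **(T3)** A function with $\psi_2$ norm $t>0$ has type $(t,2t)$. This follows from $ve^{v/4}\le e^v$.

### B.1 Comparison with an oracle objective

Consider client $j$, with label $z=z_j$. Put $\mu_l=f_z^*-f_l^*$, $D_l=\|\mu_l\|_j$ and $U^j=\varepsilon^j/\|\varepsilon^j\|_j$. Define a noise level and a seminorm by
$$\Lambda_j=\max\Big\{\frac{\sqrt s}{100},\ \frac{b\|\varepsilon^j\|_j}{100},\ \max_{l:D_l>0}\frac{|\langle\varepsilon^j,\mu_l\rangle_j|}{D_l}\Big\},\qquad|g|_j=\|g\|_j+\frac{100}{b}|\langle U^j,g\rangle_j| .$$
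Then $\Lambda_j^2\ge\max(1,\log K)$ and $|\langle\varepsilon^j,g\rangle_j|\le\Lambda_j|g|_j$.

Set $I_j=0$ if $\Lambda_j\le\sqrt n\Delta/32$ and $D_l\ge\sqrt n\Delta/2$ for all $l\ne z$. Otherwise set $I_j=1$. For $a,v\ge0$, define the penalty
$$\phi_j^a(v)=e^{-s/20}v^2+I_j\big(v^2+\Lambda_j^2\min(v,1)^2\big)+(v-a\sqrt n)_+^2 .$$
It increases in $v$ and decreases in $a$. For a tuple $f$, put
$$\eta_j=\max_l|f_l-f_l^*|_j,\qquad\beta_j=1-\tfrac12\big(w_z^j(f)+w_z^j(f^*)\big)\in[0,1].$$
Let $\Psi_j(f)$ be $\phi_j^{\Delta/64}(\eta_j)$ with its last term multiplied by $\sqrt{\beta_j}$.

The client's centered M-step objective and its oracle version are
$$q_{jk}(g)=w_k^j(f)\big(\|g\|_j^2-2\langle y^j-f_k^*,g\rangle_j\big),$$
$$q^\circ_{jk}(g)=\mathbb 1\{z_j=k\}\|g\|_j^2-2w_k^j(f^*)\langle y^j-f_k^*,g\rangle_j .$$

**Lemma 1.** *For every tuple $f$ and all functions $g_1,\dots,g_K$,*
$$\sum_k|q_{jk}(g_k)-q^\circ_{jk}(g_k)|\le C\Psi_j(f)+C\sum_k\phi_j^{\Delta/64}(|g_k|_j).$$

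*Proof.* We drop the index $j$ from $\Lambda,\eta,\beta,I,\varepsilon$. Put $e_l=f_l-f_l^*$, $H=\Lambda+\eta$ and $\kappa_l=D_l+H$. For $t\in[0,1]$, let $w_l(t)$ be the weights at $f^*+te$. They are proportional to $e^{\psi_l(t)}$, where $\psi_l(t)=-\frac12\|\varepsilon+\mu_l-te_l\|_j^2$.

Expanding the squares gives
$$\psi_l-\psi_z\le-\tfrac12D_l^2+D_l(\eta+\Lambda)+2\Lambda\eta+\tfrac12\eta^2\le-\tfrac12D_l^2+D_lH+H^2 .$$
If $D_l\ge8H$, then $w_l\le e^{-D_l^2/3}$, and so $w_l\kappa_l^2\le Ce^{-D_l^2/4}$. Otherwise $\kappa_l\le9H$. Since $H^2\ge\max(1,\log K)$, it follows that $\sum_lw_l\kappa_l^2\le CH^2$ for all $t$.

Next, $|\psi_l'|\le\kappa_l\eta$ and $w_k'=w_k\sum_lw_l(\psi_k'-\psi_l')$. Hence
$$\sum_k\kappa_k|w_k'|\le\eta\sum_{k\ne l}w_kw_l\kappa_k(\kappa_k+\kappa_l)\le2\eta\sum_kw_k(1-w_k)\kappa_k^2\le4\eta\sum_{l\ne z}w_l\kappa_l^2,$$
where the last step uses $\kappa_z\le\kappa_l$.

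Let $V=\sum_k\kappa_k|w_k(1)-w_k(0)|$. Integration gives the first bound below. Cauchy–Schwarz and $\sum_k|w_k(1)-w_k(0)|\le4\beta$ give the second:
$$V\le4\eta\sup_t\sum_{l\ne z}w_l\kappa_l^2\le C\eta H^2,\qquad V\le CH\sqrt\beta .\tag{2}$$

Put $v=\max(\eta,|g_1|_j,\dots,|g_K|_j)$. Since $|\langle y^j-f_k^*,g_k\rangle_j|\le\kappa_kv$, the left side of the lemma is at most $E:=4\beta v^2+2Vv$. There are three cases.

- *$I=0$ and $\eta\le\sqrt n\Delta/32$.* Every $l\ne z$ has $D_l\ge8H$ and $D_l^2\ge s/4$. Thus $E\le CKe^{-s/16}v^2\le Ce^{-s/20}v^2$.
- *$I=0$ and $\eta>\sqrt n\Delta/32$.* Here $H\le2\eta$, so $E\le C\sqrt\beta\,v^2\le C\sqrt\beta\,(v-\sqrt n\Delta/64)_+^2$.
- *$I=1$.* If $\eta\ge\Lambda$, then $E\le Cv^2$. If not, (2) gives $Vv\le C\min(\Lambda^2v^2,\Lambda v)$. In both cases $E\le C(v^2+\Lambda^2\min(v,1)^2)$.

The lemma follows because $v$ equals either $\eta$ or one of the $|g_k|_j$. ∎

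### B.2 Moments of the penalty

**Lemma 2.** *There are an absolute constant $A_0\ge2$ and a constant $\theta=\theta(L)>0$ such that the following hold. First, $\mathbb E[I_j\Lambda_j^4e^{\theta\Lambda_j^2}]\le e^{-cs}$. Second, if $g$ has type $(u,R)$ and $a\ge\max\{A_0u,R/(128L)\}$, then*
$$\mathbb E\Big[|g|_j^2\big(e^{-s/20}+I_j\Lambda_j^2+\mathbb 1\{|g|_j>a\sqrt n\}\big)\,e^{\theta(\Lambda_j^2+b^2|g|_j^2/R^2)}\Big]\le e^{-cs}nu^2 .$$

*Proof.* Let $X=(x_1,\dots,x_n)$ be the client's covariates, and fix $i\in[n]$.

*Step 1: atypical clients are rare, given one covariate.* Given $(X,z)$, each ratio $\langle\varepsilon,\mu_l\rangle_j/D_l$ is standard normal. Therefore
$$\mathbb E[e^{\Lambda^2/4}\mid X,z]\le2e^{s/20000}+\sqrt2K\le e^s,$$
$$\mathbb P(\Lambda>\sqrt s/32\mid X,z)\le\mathbb P(\|\varepsilon\|_j>3\sqrt n)+2Ke^{-s/2048}\le e^{-cs}.$$
For $l\ne z$, the function $\mu_l$ has type $(\|\mu_l\|,L\|\mu_l\|)$. Lemma 6(b), applied to the other $n-1$ covariates, gives
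$$\mathbb P(D_l^2<n\Delta^2/4\mid x_i,z)\le e^{-(n-2)/(4L^2)} .$$
Since $s\le\min(n,n\Delta^2)$, we obtain $\mathbb P(I=1\mid x_i)\le e^{-cs}$. For $\theta\le1/36$, Jensen's inequality gives
$$\mathbb E[\Lambda^{16}e^{8\theta\Lambda^2}\mid x_i]\le C_\theta\,\mathbb E[e^{9\theta\Lambda^2}\mid x_i]\le C_\theta e^{36\theta s}.\tag{3}$$
For small $\theta$, the first claim now follows by Hölder's inequality.

*Step 2: the tail of $|g|_j$.* Put $G=b^2|g|_j^2/R^2$ and $\zeta_i=g(x_i)^2/R^2$. Let $\mathbf g'\in\mathbb R^n$ list the values of $g$ after $x_i$ is replaced by an independent copy $x_i'$. Then
$$b|g|_j\le b\|\mathbf g'\|_j+100|\langle U,\mathbf g'\rangle_j|+101|g(x_i')|+101|g(x_i)| .$$
The first three terms are independent of $x_i$. By (T1), $\mathbb E\exp(b^2\|\mathbf g'\|_j^2/R^2)\le e^{2su^2/R^2}$. By (T1) and Lemma 7, the second and third terms have $\psi_2$ norm at most an absolute multiple of $R$. Squaring and applying Hölder's inequality with three equal exponents gives, for an absolute $c_0\in(0,1/2]$,
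$$\mathbb E[e^{c_0G}\mid x_i]\le2\exp(\zeta_i+su^2/R^2).\tag{4}$$
Take $A_0^2=2/c_0$. Markov's inequality then gives
$$\mathbb P(|g|_j>a\sqrt n\mid x_i)\le2\exp\big(\zeta_i-c_0sa^2/(2R^2)\big)\le e^{\zeta_i-cs}.$$

*Step 3: combining the bounds.* Let $\Xi$ be the factor that multiplies $|g|_j^2$ in the statement. Then $\Xi\le\Xi_1\cdot\Lambda^2e^{\theta\Lambda^2}\cdot e^{\theta G}$, where $\Xi_1=e^{-s/20}+I+\mathbb 1\{|g|_j>a\sqrt n\}$.

Steps 1 and 2 give $\mathbb E[\Xi_1^4\mid x_i]\le e^{\zeta_i-cs}$, with $c$ independent of $\theta$. For $8\theta\le c_0$, (4) and Jensen's inequality give $\mathbb E[e^{8\theta G}\mid x_i]\le2e^{\zeta_i+2\theta s/c_0}$. Combine these with (3), using Hölder exponents $2,4,4$. For small $\theta$,
$$\mathbb E[\Xi^2\mid x_i]\le e^{\zeta_i-cs}.$$

Finally, $\mathbb E[\langle U,g\rangle_j^4\mid X]\le3\|g\|_j^4/n^2$ and $nb^2\ge1$, so $\mathbb E[|g|_j^4\mid X]\le C\|g\|_j^4$. Conditional Cauchy–Schwarz and Jensen's inequality yield
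$$\mathbb E[\Xi|g|_j^2]\le C\sum_i\mathbb E\big[g(x_i)^2\,\mathbb E[\Xi^2\mid x_i]^{1/2}\big]\le e^{-cs}\sum_i\mathbb E[g(x_i)^2e^{\zeta_i}]\le2e^{-cs}nu^2 .\qquad∎$$

We record a consequence. Suppose $g_1,\dots,g_K$ have type $(u,R)$ with $R\ge b$, and let $a$ be as in Lemma 2. Put $W_j=\max_l\phi_j^a(|g_l|_j)$. We have
$$\phi_j^a(v)\le2v^2\big(e^{-s/20}+I_j\Lambda_j^2+\mathbb 1\{v>a\sqrt n\}\big),\qquad\phi_j^a(v)\le3v^2+\Lambda_j^2 .$$
Summing Lemma 2 over $l$ gives $\mathbb E[W_je^{W_j/B}]\le e^{-cs}nu^2$ for $B=3R^2/(\theta b^2)$. By Lemma 6(a), for every $\tau>0$,
$$\mathbb EW_j\le e^{-cs}nu^2,\qquad\mathbb P\Big(\sum_jW_j>e^{-cs}Nu^2+C\tau R^2/b^2\Big)\le e^{-\tau}.\tag{5}$$
From now on, $c_1=1/(512A_0L)$.

**Lemma 3.** *Let $u=\mathrm{err}_\infty(f^0)$. Then $\mathbb E\Psi_j(f^0)\le e^{-cs}nu^2$. With probability at least $1-2e^{-\tau}$,*
$$\sum_j\Psi_j(f^0)\le e^{-cs}Nu^2+C\tau(1+u^2).$$

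*Proof.* Take $R=L\max(u,b)\le L\Delta$. Considering $\Delta\le1$ and $\Delta>1$ separately shows that $R^2/b^2\le L^2(1+u^2)$. If $u\le c_1\Delta$, the lemma follows from (5) with $a=\Delta/64$.

Suppose $u>c_1\Delta$. Then
$$\Psi_j(f^0)\le2\phi_j^{A_0\Delta}(\eta_j)+Cnu^2\sqrt{\beta_j},$$
and (5) handles the first term. We show below that $\mathbb E\sqrt{\beta_j}\le e^{-c's}$. Since $\beta_j\le1$, Lemma 6(a) with $B=2/(c's)$ then gives $\sum_j\sqrt{\beta_j}\le me^{-cs}+C\tau/s$ with probability at least $1-e^{-\tau}$. This suffices, because $nu^2/s=u^2/b^2\le1+u^2$.

To bound $\beta_j$, let $f$ be either $f^0$ or $f^*$. Condition on $z$ and take $l\ne z$. The functions $g=f_z-f_z^*$ and $h=f_l-f_z^*$ satisfy $\|g\|\le\alpha\Delta$ and $\|h\|\ge(1-\alpha)\Delta$. For $\lambda\in(0,1/2)$ we have $w_l\le(w_l/w_z)^\lambda$. Integrating out the noise gives
$$\mathbb Ew_l\le\Big(\mathbb E\,e^{-\frac\lambda2(h^2-g^2)+\frac{\lambda^2}2(h-g)^2}\Big)^n\le\big(\mathbb E\,e^{-\lambda\Delta^2\Upsilon/2}\big)^n,\qquad\Upsilon=\frac{(1-2\lambda)\tilde h^2-(1+2\lambda)g^2}{\Delta^2},$$
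where $\tilde h$ is $h$ scaled down to norm $(1-\alpha)\Delta$.

We have $\mathbb E\Upsilon\ge1-2\alpha-2\lambda$. By (T1) and (T2), $\Upsilon$ has sub-exponential norm at most $C$. Thus $\mathbb Ee^{-t\Upsilon}\le\exp(-t\mathbb E\Upsilon+Ct^2)$ for $0\le t\le c$ [Ver18, Proposition 2.7.1]. Choose $\lambda=\lambda_0b^2/\Delta^2$ with $\lambda_0$ a small constant. Then $\mathbb Ew_l\le e^{-cnb^2}$. Summing over $l$ gives $\mathbb E\beta_j\le e^{-cs}$, and Jensen's inequality finishes the proof. ∎

### B.3 Completing the proof

By Proposition 1,
$$\mathbb E[w_k^j(f^*)\langle y^j-f_k^*,g\rangle_j]=\mathbb E[\mathbb 1\{z_j=k\}\langle\varepsilon^j,g\rangle_j]=0 .$$
Hence $\mathbb Eq^\circ_{jk}(g)=n\|g\|^2/K$.

Let $g$ be $f_k^+-f_k^*$, scaled down to norm $c_1\Delta$ if its norm is larger. The function $\mathbb Eq_{jk}$, formed at $f=f^0$, is convex, vanishes at $0$, and is nonpositive at $f_k^+-f_k^*$. Thus $\mathbb Eq_{jk}(g)\le0$. Lemmas 1 and 3 and (5) give
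$$n\|g\|^2/K\le e^{-cs}n\big(\mathrm{err}_\infty(f^0)^2+\|g\|^2\big).$$
Therefore $\|g\|\le e^{-cs}\mathrm{err}_\infty(f^0)<c_1\Delta$. No scaling took place, and the theorem follows. ∎

## C Proof of Theorem 2

Put $p=Nr^2$, so that $\Gamma(r)\le r\sqrt p$. For $u\ge r$ we have $(r/u)\mathcal G_u\subset\mathcal G_r$, and hence $\Gamma(u)\le(u/r)\Gamma(r)$. We may therefore multiply $r$ by a constant and assume $p\ge C\log(K/\delta)$. We also have $r\le c_1b$.

Uniform inequalities are proved on a countable dense subset of $\mathcal G_u$ and extend to the whole set by continuity.

### C.1 Uniform bound on the penalty

**Lemma 4.** *With probability at least $1-Ce^{-p}$, the following hold.*

*(a) For every $g\in\mathcal G_{c_1\Delta}$,*
$$\sum_j\phi_j^{\Delta/64}(|g|_j)\le e^{-cs}N\|g\|^2+Cp(1+\|g\|^2).$$

*(b) Under the hypotheses of Theorem 2(iii), for all $g_1,\dots,g_K\in\mathcal G_{c_1\Delta}$,*
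$$\sum_j\max_l\phi_j^{\Delta/64}(|g_l|_j)\le Cp+\frac{CN}K\sum_l\|g_l\|^2 .$$

*Proof. Truncation.* For $T\ge1$, we have $\phi_j^a(v)\le\chi_j^a(v)+F_j$, where
$$\chi_j^a(v)=\big(e^{-s/20}+2I_j\min(\Lambda_j,T)^2\big)v^2+(v-a\sqrt n)_+^2,\qquad F_j=I_j\Lambda_j^2\,\mathbb 1\{\Lambda_j>T\}.$$
By Minkowski's inequality, both $\sqrt{\phi_j^a(v)}$ and $\sqrt{\chi_j^a(v)}$ are subadditive in the pair $(a,v)$.

Since $F_j\le\min(\Lambda_j^2,I_j\Lambda_j^4/T^2)$, Lemmas 2 and 6(a) give, with probability at least $1-e^{-\tau}$,
$$\sum_jF_j\le e^{-cs}m/T^2+C\tau .\tag{6}$$

*Chaining.* For a function $h$ with $t=\|h\|_{\psi_2}$, define $Z(h)=(\sum_j\chi_j^{A_0t}(|h|_j))^{1/2}$. Note that $\chi_j^a(v)\le4T^2v^2$. Apply (T3), Lemma 2, and Lemma 6(a) with $B=16T^2t^2/(\theta b^2)$. With probability at least $1-e^{-\nu}$,
$$Z(h)\le\big(\sqrt{e^{-cs}N}+CT\sqrt\nu/b\big)\|h\|_{\psi_2}.\tag{7}$$
Fix $u\ge r$ and $\tau\ge5p$, and write $g=\bar g+\sum_ih_i$ as in Lemma 8. Then $\sum_i\|h_i\|_{\psi_2}\le4u$. By subadditivity and Lemma 8, with probability at least $1-Ce^{-\tau}$, every $g\in\mathcal G_u$ satisfies
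$$\sum_j\chi_j^{4A_0u}(|g-\bar g|_j)\le\Big(\sum_iZ(h_i)\Big)^2\le u^2\big(e^{-cs}N+CT^2p/b^2\big).\tag{8}$$

*Proof of (a).* Let $r\le u\le c_1b$ and $T=b/u$. Then $4A_0u\le b/128$ and $m/T^2\le KNu^2$. By (6) and (8),
$$\sum_j\phi_j^{b/128}(|g-\bar g|_j)\le e^{-cs}Nu^2+C\tau .$$
The same bound holds for all of the at most $e^{2\tau}$ functions $\bar g$, by (5) with $R=Lb$, $a=b/128$ and $3\tau$ in place of $\tau$. So there is a number $\omega=e^{-cs}$, independent of $u$ and $\tau$, such that with probability at least $1-Ce^{-\tau}$,
$$\sup_{g\in\mathcal G_u}\sum_j\phi_j^{b/64}(|g|_j)\le\omega Nu^2+C\tau .$$

Apply this with $u_i=\min(2^ir/\sqrt\omega,\,c_1b)$ and $\tau_i=5\cdot4^ip$, for $i\ge0$. The failure probabilities sum to at most $Ce^{-p}$, and the $i$-th bound is at most $C4^ip$. Given $g\in\mathcal G_{c_1b}$, take the least $i$ with $\|g\|\le u_i$. Either $i=0$ or $4^ip\le4\omega N\|g\|^2$. Thus
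$$\sum_j\phi_j^{b/64}(|g|_j)\le C\omega N\|g\|^2+Cp\qquad\text{for all }g\in\mathcal G_{c_1b}.\tag{9}$$
Since $b\le\Delta$, this proves (a) on $\mathcal G_{c_1b}$.

If $c_1b<\|g\|\le c_1\Delta$, then $b=1$ and $g=tg'$ with $\|g'\|=c_1$ and $1<t\le\Delta$. Since $\phi_j^{\Delta/64}(tv)\le t^2\phi_j^{1/64}(v)$, the claim follows from (9) applied to $g'$.

*Proof of (b).* Take $u=r$, $\tau=5p$ and $T=b/(r\sqrt K)\ge1$. Then $T^2p/b^2=N/K$ and $m/T^2\le K^2p$. By (6), $\sum_jF_j\le Cp$.

Each $\bar g$ now has $\psi_2$ norm at most $Lr$. Apply (7) to every $\bar g$ with $\nu=3\tau$, and combine with (8). This gives
$$\sum_j\chi_j^{A_0(L+4)r}(|g|_j)\le CNr^2/K\qquad\text{for all }g\in\mathcal G_r .$$
We have $\chi_j^{ta}(tv)=t^2\chi_j^a(v)$ and $A_0(L+4)c_1\le1/64$. By scaling, every $g\in\mathcal G_{c_1\Delta}$ therefore satisfies
$$\sum_j\chi_j^{\Delta/64}(|g|_j)\le C(N/K)\max(\|g\|,r)^2 .$$
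Sum this over $g_1,\dots,g_K$ and add $\sum_jF_j$ once. ∎

### C.2 Bound on the oracle objective

Let $Q_k=\sum_jq_{jk}$ and $Q_k^\circ=\sum_jq^\circ_{jk}$. By admissibility, we can fix $g_k^\circ\in\mathcal F-f_k^*$ with $\|g_k^\circ\|\le r$.

**Lemma 5.** *With probability at least $1-CKe^{-p}-CK^2e^{-m/(8K)}$, for all $k$ and all $g\in\mathcal G$,*
$$Q_k^\circ(g)\ge cN\|g\|^2-Cp,\qquad|Q_k^\circ(g_k^\circ)|\le Cp .$$

*Proof.* Fix $k$, and let $M$ be the number of observations with label $k$. The binomial Chernoff bound gives $N/2\le M\le2N$, except with probability $2e^{-m/(8K)}$. Write
$$Q_k^\circ(g)=\|g\|_{(k)}^2-2S(g),\qquad\|g\|_{(k)}^2=\sum_{j:z_j=k}\|g\|_j^2,\qquad S(g)=\sum_jw_k^j(f^*)\langle y^j-f_k^*,g\rangle_j .$$

*The quadratic term.* Condition on labels with $N/2\le M\le2N$. Use Lemma 8 with $\tau=C_1p$ and $u=C_2r\le b$. Since $\mathbb E\exp(\|h\|_{(k)}^2/\|h\|_{\psi_2}^2)\le2^M$, we may take $Z(h)=\|h\|_{(k)}$ with $(A,B)=(\sqrt M,1)$. Lemma 6(b) and a union bound give $\|\bar g\|_{(k)}\ge\sqrt{M/2}\,\|\bar g\|-L\sqrt{3\tau}$ for all $\bar g$. Hence, with probability at least $1-Ce^{-p}$, every $g\in\mathcal G_u$ satisfies
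$$\|g\|_{(k)}\ge\sqrt{M/2}\,\|g\|-Cu\sqrt{Mp/\tau}-Cu\sqrt p-L\sqrt{3\tau}.$$

Because $p\le2Mr^2$, the subtracted terms total at most $Cu\sqrt M(C_1^{-1/2}+r+\sqrt{C_1}/C_2)$. Choose $C_1$ large and then $C_2$ large. For $r\le cb$, the total is at most $u\sqrt M/5$. Thus $\|g\|_{(k)}\ge\sqrt M\|g\|/2$ when $\|g\|=u$, and by scaling also when $\|g\|\ge u$. So
$$\|g\|_{(k)}^2\ge N\|g\|^2/8-Cp\qquad\text{for all }g\in\mathcal G .$$
Lemma 6(a) also gives $\|g_k^\circ\|_{(k)}^2\le2Mr^2+L^2p\le Cp$ with probability at least $1-e^{-p}$.

*The linear term.* Let
$$\tilde S(g)=\sum_j\mathbb 1\{z_j=k\}\langle y^j-f_k^*,g\rangle_j=\sum_{j:z_j=k}\langle\varepsilon^j,g\rangle_j .$$
By Proposition 1, $S(g)=\mathbb E[\tilde S(g)\mid\text{observed data}]$. We first bound $\tilde S$, conditionally on arbitrary labels. Use Lemma 8 with $u=r$ and any $\tau\ge5p$.

By (T1), $\mathbb Ee^{\pm\varepsilon\bar g(x)/L}=\mathbb Ee^{\bar g^2/(2L^2)}\le e^{r^2/L^2}$. Hence $|\tilde S(\bar g)|\le Mr^2+3L\tau$ for all $\bar g$, except with probability $2e^{-\tau}$.

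For the remainder, write the noise vector in $\mathbb R^M$ as its length times its direction $U$. The length is at most $\sqrt M+\sqrt{2\tau}$, except with probability $e^{-\tau}$. By Lemma 7, we may take $Z(h)=|\langle U,h\rangle|$ with $(A,B)=(0,C)$ in Lemma 8. This gives
$$|\tilde S(g-\bar g)|\le C(\sqrt M+\sqrt\tau)\,r\sqrt p\le C(Mr^2+\tau).$$

Thus $Y=\sup_{\mathcal G_r}|\tilde S|$ satisfies $\mathbb P(Y>C(Mr^2+\tau)\mid\text{labels})\le Ce^{-\tau}$ for all $\tau\ge5p$. Integrate this tail. For a large constant $C_3$, the conditional mean of $(Y-C_3p)_+$ is at most $Ce^{-p}$ if $M\le2N$, and at most $CKp$ always. By conditional Jensen's inequality,
$$\mathbb E\Big(\sup_{\mathcal G_r}|S|-C_3p\Big)_+\le\mathbb E(Y-C_3p)_+\le Ce^{-p}+CKp\,e^{-m/(8K)} .$$
Markov's inequality gives $\sup_{\mathcal G_r}|S|\le Cp$, except with probability $Ce^{-p}+CKe^{-m/(8K)}$. By scaling, for all $g\in\mathcal G$,
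$$|S(g)|\le C\big(p+\sqrt{Np}\,\|g\|\big)\le N\|g\|^2/32+Cp .$$
Combine the two terms and take a union bound over $k$. ∎

### C.3 Completing the proof

Work on the events of Lemmas 4 and 5, and of Lemma 3 with $\tau=\log(4/\delta)\le p$. Together they have probability at least $1-\delta$.

Let $f\in\mathcal F^K$ be arbitrary, possibly depending on the data, and let $f^+$ be an update of it. Let $g_k$ be $f_k^+-f_k^*$, scaled down to norm $c_1\Delta$ if its norm is larger. The M-step gives $Q_k(f_k^+-f_k^*)\le Q_k(g_k^\circ)+p$. Since $Q_k$ is convex and $Q_k(0)=0$, we get $Q_k(g_k)\le|Q_k(g_k^\circ)|+p$. By Lemma 5,
$$cN\|g_k\|^2\le Cp+|Q_k(g_k)-Q_k^\circ(g_k)|+|Q_k(g_k^\circ)-Q_k^\circ(g_k^\circ)| .$$

Sum over $k$ in a set $J\subset[K]$. Apply Lemma 1 twice, with the functions outside $J$ set to zero, and then Lemma 4(a). The resulting term $(e^{-cs}+Cr^2)N\sum_{k\in J}\|g_k\|^2$ can be absorbed on the left. This proves
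$$\sum_{k\in J}\min\{\|f_k^+-f_k^*\|,\,c_1\Delta\}^2\le C|J|r^2+\frac CN\sum_j\Psi_j(f).\tag{10}$$
Whenever the right side is less than $(c_1\Delta)^2$, the minima can be removed. Put $u=\mathrm{err}_\infty(f^0)$.

*Part (i).* Take $f=f^0$ and $J=\{k\}$. By Lemma 3, the right side of (10) is at most $Cr^2+(e^{-cs}+C\tau/N)u^2$. This is less than $(c_1\Delta)^2$, because $\tau/N\le r^2$ and $r\le cb$. Part (i) follows.

*Part (ii).* Let $\Sigma_0=u^2$, and let $\Sigma_t=\sum_k\|f_k^t-f_k^*\|^2$ for $t\ge1$. Take $f=f^t$ and $J=[K]$. The right side of (10) is at most
$$C_4Kr^2+\rho^2\Sigma_t,\qquad\rho=e^{-cs}+Cr .$$
For $t=0$ this follows from Lemma 3. For $t\ge1$ it follows from Lemma 4(a), provided $\Sigma_t\le(c_1\Delta)^2$, because $\Psi_j(f)\le\max_l\phi_j^{\Delta/64}(|f_l-f_l^*|_j)$.

The hypotheses ensure $\rho\le c_1$ and $2C_4Kr^2\le(c_1\Delta)^2/2$. Since $u\le\Delta/2$, induction gives
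$$\Sigma_t\le2C_4Kr^2+\rho^{2t}u^2<(c_1\Delta)^2\qquad\text{for all }t\ge1 .$$
Dividing by $K$ proves (ii).

*Part (iii).* The hypotheses of (ii) hold, so all iterates with $t\ge1$ have $\mathrm{err}_\infty<c_1\Delta$. Use (10) with $J=\{k\}$ and Lemma 4(b). This gives $\mathrm{err}_\infty(f^{t+1})^2\le Cr^2+C\,\mathrm{err}_2(f^t)^2$. Now apply (ii). ∎

## D Proof of Corollaries 1 and 2

**Corollary 1.** Put $S=\max(1,\mathrm{SNR})$. We have $\log(1/\rho)\ge c\min\{s,\log(\sigma/r)\}$, and both terms in the minimum are at least $1$. It suffices to have $t\log(1/\rho)\ge\log(\Delta/r)$. Since $Nr^2\ge\sigma^2$,
$$\log(\Delta/r)\le\log S+\min\{\log(\sigma/r),\ \tfrac12\log(ms)\}.$$
The stated bound on $t$ follows. ∎

**Corollary 2.** In the linear cases, identify $\mathcal G_r$ with its set of coefficient vectors. The majorizing measure theorem [Tal14, Theorem 2.4.1] states that the $\gamma_2$ functional of a Euclidean set is at most an absolute constant times its Gaussian width. So $\Gamma(r)$ is at most $C$ times the width of $\mathcal G_r$. The standard width bounds for the four rows are, up to constants,
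$$r\sqrt d,\qquad r\sqrt{q\log(ed/q)},\qquad r\sqrt{q(d_1+d_2)},\qquad B\sqrt{\log(2d)} .$$

In the bounded cases, let $H(v)$ be the sup-norm entropy of $\mathcal F$. Cover $f$, $k$ and $t$ separately in the definition of $\mathcal G$, and use $\|\cdot\|_{\psi_2}\le2\|\cdot\|_\infty$. By (1),
$$\Gamma(r)\le C\int_0^r\sqrt{H(v/4)+\log K+\log(2+8B/v)}\,dv .$$
For the Hölder ball, $H(v)=O(v^{-d/\beta})$ by the Kolmogorov–Tikhomirov bound, so $\Gamma(r)\lesssim r^{1-d/(2\beta)}+r\sqrt{\log K}$. For the sixth row, $\Gamma(r)\lesssim r\sqrt{q\log(AN)+\log K}$ whenever $r\ge\sigma/\sqrt N$. For the last row, $H(v)\le\log|\mathcal F|\lesssim N^{\gamma/(2+\gamma)}+\log K$. Substituting these bounds into Definition 1 gives the table. ∎

## E Proof of Theorem 3

*Construction.* Let $M=20q$. We use the Gilbert–Varshamov argument. A fixed nonzero vector lies in a uniformly random $10q$-dimensional subspace of $\mathbb F_2^M$ with probability at most $2^{-10q}$. The same holds for the dual subspace. At most $(20e)^q<2^{6q}$ vectors have Hamming weight at most $q$. Hence there is a subspace $\mathcal C$ of size $K$ such that all nonzero vectors of $\mathcal C$ and of $\mathcal C^\perp$ have weight greater than $q$.

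Let $P$ be uniform on $[M]$, and put $f_\omega(x)=(-1)^{\omega_x}$ for $\omega\in\mathbb F_2^M$. Fix a vector $v$ of weight $\lfloor\alpha^2q\rfloor$. The two choices of $f^*$ are $(f_\omega)_{\omega\in\mathcal C}$ and $(f_{\omega+v})_{\omega\in\mathcal C}$. Let $\mathcal F$ consist of these $2K$ functions, and let $f^0$ be the first tuple.

Both tuples have the same separation, with $1/5\le\Delta^2\le4$. Corresponding components have squared distance in $[\alpha^2/10,\alpha^2/5]$, so Assumption 3 holds for both. Every nonzero difference of members of $\mathcal F$ has norm at least $\alpha/\sqrt{10}$ and is bounded by $2$. This proves (a), with $L$ an absolute multiple of $1/\alpha$.

*Indistinguishability.* Let $\mathbb P_0$ be the law of one client's data when its regression function is $f_\omega$ with $\omega$ uniform on $\mathbb F_2^M$. Relative to this uniform law, the uniform law on a coset $\mathcal C+v'$ has density $\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot(\omega+v')}$. The likelihood ratio of the corresponding client law to $\mathbb P_0$ is therefore
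$$\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot v'}\prod_{x:u_x=1}t_x,\qquad t_x=\tanh\Big(\sigma^{-2}\sum_{i:x_i=x}y_i\Big).$$

Let $n_x$ count the covariates equal to $x$, and put $\gamma_x=n_x/\sigma^2$. Under $\mathbb P_0$, given the covariates, the $t_x$ are independent and symmetric. Also $t_x=0$ if $n_x=0$, and $\mathbb Et_x^2\le\min(1,\gamma_x+\gamma_x^2)$. Thus
$$\mathbb Et_x^2\le2n_x\min(1,\sigma^{-2})\le10\,n_xs/n .$$
Writing $|u|$ for the weight of $u$, the multinomial counts satisfy $\mathbb E\prod_{x:u_x=1}n_x\le(n/M)^{|u|}$. If $s\le2q\cdot2^{-10(A+2)}$, orthogonality bounds the chi-square divergence from $\mathbb P_0$ by
$$\sum_{u\in\mathcal C^\perp\setminus\{0\}}\Big(\frac s{2q}\Big)^{|u|}\le K\Big(\frac s{2q}\Big)^q\le K^{-A-1}.$$

The Kullback–Leibler divergence is no larger, and it adds over clients. For $m\le K^A$, Pinsker's inequality shows that the two laws of the full data are within total variation distance $2(2K)^{-1/2}<1/3$.

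The two tuples are at $\mathrm{err}_2$ distance at least $\alpha/\sqrt{10}>2\alpha\Delta/13$. The two events on which an estimator has error below $\alpha\Delta/13$ are therefore disjoint. One of them has probability at most $2/3$ under its own law, which proves (b). ∎

## F Auxiliary Lemmas

**Lemma 6.** *Let $\tau>0$.*

*(a) If $W_1,\dots,W_M\ge0$ are independent and $\mathbb E[W_ie^{W_i/B}]\le\mu$, then $\mathbb P(\sum_iW_i>M\mu+B\tau)\le e^{-\tau}$.*

*(b) If $g$ has type $(\|g\|,R)$ and $x_1,\dots,x_M\sim P$ are independent, then $\mathbb P(\sum_ig(x_i)^2<M\|g\|^2/2-R^2\tau)\le e^{-\tau}$.*

*Proof.* In (a), $e^v\le1+ve^v$ gives $\mathbb Ee^{W_i/B}\le e^{\mu/B}$. In (b), $\mathbb Eg^4\le R^2\mathbb E[g^2(e^{g^2/R^2}-1)]\le R^2\|g\|^2$. Together with $e^{-v}\le1-v+v^2/2$, this gives $\mathbb Ee^{-g^2/R^2}\le e^{-\|g\|^2/(2R^2)}$. Apply Chernoff's bound in each case. ∎

**Lemma 7.** *Let $U$ be uniform on the unit sphere of $\mathbb R^M$ and independent of the i.i.d. sample $x_1,\dots,x_M\sim P$. Then $\|\sum_iU_ih(x_i)\|_{\psi_2}\le C\|h\|_{\psi_2}$ for an absolute constant $C$.*

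*Proof.* Write the sum as $\sum_iU_i(h(x_i)-\mathbb Eh)+(\mathbb Eh)\sum_iU_i$. Given $U$, the first term has $\psi_2$ norm at most $C\|h\|_{\psi_2}$, since it is a unit-norm combination of independent centered sub-Gaussian variables [Ver18, Proposition 2.6.1 and Lemma 2.6.8]. For the second, $|\mathbb Eh|\le\|h\|_{\psi_2}$, and $\sqrt M\,U$ is a sub-Gaussian vector with an absolute constant [Ver18, Theorem 3.4.6]. ∎

**Lemma 8 (Chaining).** *Suppose $\Gamma(r)\le r\sqrt p$ with $p\ge1$. Let $u\ge r$ and $\tau\ge5p$. Each $g\in\mathcal G_u$ has a deterministic decomposition $g=\bar g+\sum_ih_i$, valid $P$-almost everywhere, in which $\bar g\in\mathcal G_u$ takes at most $e^{2\tau}$ values and*
$$\sum_i\|h_i\|_{\psi_2}\le8u\sqrt{p/\tau}.$$
*Suppose also that random variables $Z(h)=Z(-h)$ satisfy $\mathbb P(Z(h)>(A+B\sqrt\nu)\|h\|_{\psi_2})\le2e^{-\nu}$ for every fixed $h$ and every $\nu\ge1$. Then, with probability at least $1-Ce^{-\tau}$, every $g\in\mathcal G_u$ satisfies*
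$$\sum_iZ(h_i)\le Cu\big(A\sqrt{p/\tau}+B\sqrt p\big).$$

*Proof.* Since $\Gamma(u)\le u\sqrt p$, there are sets $\mathcal T_i$ and nearest-point maps $\pi_i$ such that $d_i=\|g-\pi_ig\|_{\psi_2}$ satisfies
$$\sum_i2^{i/2}\min(u,d_i)\le2u\sqrt p\qquad\text{for all }g\in\mathcal G_u .$$
Choose $i_0$ with $\tau\le2^{i_0}<2\tau$. For $i\ge i_0$ we have $\min(u,d_i)\le2u\sqrt{p/\tau}<u$, so the truncation is inactive. Hence
$$\sum_{i\ge i_0}2^{i/2}d_i\le2u\sqrt p,\qquad\sum_{i\ge i_0}d_i\le2u\sqrt{p/\tau}.\tag{11}$$
In particular, $\pi_ig\to g$ almost everywhere.

Choose one representative $\bar g$ in each nonempty fiber of $\pi_{i_0}$. There are at most $2^{2\tau}$ of them. Let the $h_i$ enumerate the increments $\pi_{i+1}g-\pi_ig$ and $\pi_i\bar g-\pi_{i+1}\bar g$, for $i\ge i_0$. They sum to $g-\bar g$, and (11) gives the first claim.

Up to sign, there are at most $2^{3\cdot2^i}$ increments at level $i$. Apply the tail bound to each with $\nu=4\cdot2^i$. The total failure probability is at most
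$$\sum_{i\ge i_0}2\cdot2^{3\cdot2^i}e^{-4\cdot2^i}\le Ce^{-\tau}.$$
Outside this event, each increment at level $i$ has $Z\le(A+2B\,2^{i/2})(d_i+d_{i+1})$. Summing with (11), for both $g$ and $\bar g$, gives the second claim. ∎
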